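# Approximately Sufficient Messages of Fixed Size for Distributed Bayesian Learning in Analytic Models, Regular or Singular

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $s$ agents observes $m$ examples and sends one message to a population learner, which tries to reproduce the Bayes posterior of the pooled data. In an exponential family, a fixed number of sums achieves this exactly. We show that a fixed number of sums achieves it to any prescribed accuracy in analytic models. We assume a compact parameter set in $\mathbf R^k$, a log-density with a holomorphic extension whose envelope has bounded fourth moment, and a target in the class. Neither identifiability nor nonsingular Fisher information is needed. Then $O((\ln 1/\varepsilon)^k)$ sums give an expected posterior divergence of at most $\varepsilon$ and an additional prediction loss of at most $\varepsilon/(sm)$, simultaneously for all $s$, all $m$, and all priors. Alternatively, $\frac k2\log_2m+O((\ln1/\varepsilon)^{k+1})$ bits per agent suffice, and neither term can be improved in general. For arbitrary classes, we characterize when fixed histograms approximate the posterior arbitrarily well in variation distance at all sample sizes. Univariate normal mixtures with bounded means and variances in $[v_1,v_2]$ have this property exactly when $v_2<2v_1$.

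## 1. INTRODUCTION

### 1.1. Problem Statement

Suppose that $n=sm$ independent examples from a density $p(D\mid\theta^*)$ are divided among $s$ agents. Each agent reports once to a population learner (p-learner), which never sees the examples. The benchmark is the nondistributed Bayesian strategy (NDB), which sees all of them.

Yamanishi [15] showed that nothing is lost when the class is an exponential family. In his strategy DCB2 the agents send sufficient statistics, and the p-learner adds them. By the Koopman–Pitman–Darmois theorem [9, 13], under the usual smoothness and support conditions, no other class has an exactly sufficient statistic of fixed dimension. We ask the approximate question.

*Given a tolerance $\varepsilon$, is there one finite list of statistics that keeps the p-learner within $\varepsilon$ of NDB, however many examples are collected?*

There are two obstacles. First, the posterior resolves distances of order $n^{-1/2}$, so any fixed approximation of the likelihood eventually looks coarse. Second, mixtures and neural networks are *singular*. Their posteriors concentrate near analytic sets and need not be asymptotically normal, so an estimate and a Hessian do not summarize them.

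### 1.2. Previous Work

Our setting is that of Type 2 systems in [15], which builds on the population learning model of Kearns and Seung [7]. The closest results are the following.

(1) Regular models have asymptotically sufficient statistics [11]. Hayashi and Tan [5] showed, under regularity conditions, that the optimal length of such a statistic for one sample of size $m$ is $\frac k2\log_2m$ to first order.

(2) Huggins, Adams, and Broderick [6] obtain additive statistics from polynomial approximations of the log-likelihood. An error of $\eta$ per example can accumulate to $n\eta$, so a fixed degree does not give a fixed posterior divergence.

(3) Müller [12] studied the asymptotic approximation of experiments by multinomial ones.

The corresponding features of the present results are these.

(1)′ Singular models are included, and the bounds hold for every $m$ and $s$.

(2)′ The error does not accumulate. The number of statistics depends only on the class and on $\varepsilon$.

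(3)′ One partition serves all sample sizes, and the condition for its existence is necessary and sufficient.

Several tools are borrowed. Watanabe [14] uses resolution of singularities to factor the log-likelihood ratio at a fixed target. Our Proposition 7 plays a similar role, uniformly in the target. It rests on a form of Cartan's division with bounds [3], used as in the theory of Bautin ideals [1]. Gassiat and van Handel [2] studied normalized differences of mixture densities. The exponent $k+1$ is that of the metric entropy of analytic functions [8]. In Section 3, simulating part of a sample from an estimate follows Le Cam [10], and Theorem 11 is an approximate counterpart of the pairwise sufficiency theorem of Halmos and Savage [4].

### 1.3. Overview of Results

Section 2 treats the analytic classes of Assumption 1. Theorem 5 gives the two upper bounds stated in the abstract. The agents approximate their log-likelihood functions, and the p-learner removes the accumulated bias with a pilot estimate. Analyticity then converts the remaining absolute error into an error proportional to Hellinger distance, even at singularities. Theorem 8 shows that each term in the bit count is necessary for some class.

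Section 3 drops all smoothness assumptions. Theorem 11 shows that fixed histograms suffice exactly when they can retain almost all of the Hellinger distance between every two densities. For densities bounded above and away from zero, Theorem 12 turns this into a compactness condition. Infinite differentiability does not imply that condition, and networks with three rectified linear units violate it.

Section 4 applies Theorem 5 to hierarchical models.

## 2. ANALYTIC CLASSES

### 2.1. Model

Let $\mathscr C=\{p_\theta=p(\cdot\mid\theta):\theta\in\Theta\}$ be a class of densities with respect to a $\sigma$-finite measure $\nu$ on $\mathscr D$. Agent $i$ observes $D_i^m=D_{i1}\cdots D_{im}$. All $n=sm$ examples are independent with density $p_{\theta^*}\in\mathscr C$. The Hellinger distance is given by

$$h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2\,d\nu,$$

and we write $h(\theta,\theta')=h(p_\theta,p_{\theta'})$.

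A prior $\pi$ is any probability measure on $\Theta$. Let $\pi^*$ be the posterior given all examples, and let $q$ be the distribution from which the p-learner of a system $\mathscr S$ draws its output. The two predictive densities are $m^*=\int p_\theta\,\pi^*(d\theta)$ and $m_{\mathscr S}=\int p_\theta\,q(d\theta)$.

We write $E_{\theta^*}$ for expectation at a fixed target, and $E$ when $\theta^*$ is also drawn from $\pi$. We study the *posterior divergence* $E\,\mathrm{KL}(\pi^*\|q)$ and the *additional loss*

$$L(\mathscr S)-L^*=E\,\mathrm{KL}(m^*\|m_{\mathscr S}).$$

The latter is the excess of the average logarithmic loss of $\mathscr S$ over that of NDB [15, Lemma 2]. In regular models NDB itself loses about $k/(2n)$ relative to the target, so the relevant scale is $1/n$.

**ASSUMPTION 1.** *The set $\Theta\subset\mathbf R^k$ is compact and $p(D\mid\theta)=e^{f(D,\theta)}$. There is an open set $U\subset\mathbf C^k$ containing $\Theta$ to which $f$ extends, measurably in $D$ and holomorphically in $\theta$. The envelope $M(D)=\sup_{z\in U}|f(D,z)|$ satisfies $\sup_{\theta\in\Theta}E_\theta M^4<\infty$.*

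A factor of the density that does not involve $\theta$ can be absorbed into $\nu$. In this section, $c$ and $C$ denote positive constants that depend only on the class.

**EXAMPLE 2.** Let $D=(x,y)$, where $x$ has a known distribution with bounded support. Let $g_\theta$ be a network of any fixed architecture, with real-analytic activations such as tanh and with weights in a compact set. Regression with Gaussian noise of known variance and logistic classification both satisfy Assumption 1. Indeed, by compactness, $g_\theta(x)$ has a bounded holomorphic extension to a neighborhood of $\Theta$ that does not depend on $x$.

**EXAMPLE 3.** Consider mixtures of a fixed number of members of an exponential family with bounded sufficient statistics and natural parameters in a compact set. Weights may vanish and components may coincide. The densities are bounded away from zero and have uniformly bounded holomorphic extensions. Their logarithms therefore satisfy Assumption 1 on a smaller neighborhood.

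### 2.2. Algorithms

We first construct a space that contains the log-likelihood functions. Choose $r>0$ and $z_1,\dots,z_J\in\Theta$ so that the open polydiscs of radius $r$ about these points cover $\Theta$, and the closed polydiscs of radius $8r$ lie in $U$. Let $V$ be the union of the smaller polydiscs. If $F$ is holomorphic on $V$, with Taylor coefficients $F_{j,\alpha}$ at $z_j$, set

$$\|F\|^2=\sum_{j,\alpha}|F_{j,\alpha}|^2(2r)^{2|\alpha|},\qquad \|F\|_+^2=\sum_{j,\alpha}|F_{j,\alpha}|^2(4r)^{2|\alpha|}.$$

The functions with $\|F\|_+<\infty$ form a separable Hilbert space $\mathscr H$, which we regard as a real space. Put $\Phi(D)=f(D,\cdot)$. The Cauchy–Schwarz inequality and Cauchy's estimates give

$$\sup_V|F|\le C\|F\|\le C\|F\|_+,\qquad \|\Phi(D)\|_+\le CM(D).\tag{1}$$

Fix $\theta_0\in\Theta$. Let $\mathscr F$ be the closed span in $\mathscr H$ of the functions

$$G_A=\int_A\Phi\,p_{\theta_0}\,d\nu,\qquad A\text{ measurable},\quad \sup_AM<\infty.\tag{2}$$

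If $v\perp\mathscr F$, then $\langle v,\Phi\rangle_+$ has integral zero over every such $A$, and hence vanishes almost everywhere. By separability, $\Phi(D)\in\mathscr F$ outside a null set, which we discard. Thus $\mathscr F$ contains

$$\ell_i=\sum_{j=1}^m\Phi(D_{ij}),\qquad \ell=\sum_{i=1}^s\ell_i,\qquad b(\theta)=E_\theta\Phi .$$

Fix a small $\eta>0$ and let $t=\lceil2\log_2(1/\eta)\rceil$. Consider the members of $\mathscr F$ whose Taylor coefficients of degree less than $t$ vanish at every $z_j$. Let $\mathscr E$ be their orthogonal complement in $\mathscr F$, and let $\Pi$ be the orthogonal projection onto $\mathscr E$. Then, for $F\in\mathscr F$,

$$d:=\dim\mathscr E\le2Jt^k,\qquad \|F-\Pi F\|\le2^{-t}\|F-\Pi F\|_+\le\eta^2\|F\|_+.\tag{3}$$

**DEFINITION 4.** In the *corrected distributed cooperative Bayesian strategy* (CDCB), agent $i$ describes an element $\phi_i\in\mathscr F$ by one of two codes.

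(A) *Additive code.* The agent sends the $d$ coordinates of $\phi_i=\sum_j\Pi\Phi(D_{ij})$.

(B) *Finite code.* Fix a Euclidean $m^{-1/2}$-net of $\Theta$ with at most $Cm^{k/2}$ points. Also fix an $\eta$-net of the ball of radius $1/\eta$ in $(\mathscr E,\|\cdot\|_+)$, containing $0$, with at most $(3/\eta^2)^d$ points. The agent chooses $\tilde\theta$ in the first net to minimize $\|Z\|_+$, where

$$Z=(\ell_i-m\,b(\tilde\theta))/\sqrt m.$$

If $\|Z\|_+\le1/\eta$, it lets $v$ be a point of the second net nearest to $\Pi Z$. Otherwise it lets $v=0$. It sends $(\tilde\theta,v)$, which represents $\phi_i=m\,b(\tilde\theta)+\sqrt m\,v$.

For either code, let $\beta(\theta)=E_\theta[\ell_i-\phi_i]/m$ be the bias per example. The p-learner computes

$$T=\sum_{i=1}^s\phi_i,\qquad \hat\theta\in\arg\min_{\theta\in\Theta}\Big\|\frac Tn-b(\theta)+\beta(\theta)\Big\|,\qquad \tilde\ell=T+n\beta(\hat\theta).$$

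It draws its output from $q(d\theta)\propto e^{\tilde\ell(\theta)}\pi(d\theta)$.

The maps $b$ and $\beta$ are continuous by (9) and (11) below, so $\hat\theta$ exists and can be chosen measurably. Neither code depends on $s$ or $\pi$. The summands of code (A) do not depend on $m$ either.

### 2.3. Analysis

For a target $\theta^*$, put

$$u(\theta)=\sqrt n\,h(\theta,\theta^*),\qquad \Gamma=2+\ln\frac{\int e^{-u^2/4}\,d\pi}{\pi\{u\le1\}}\ \ge1,$$

with $\Gamma=\infty$ if the denominator vanishes. This quantity measures how quickly the prior mass grows away from the target.

**THEOREM 5.** *Suppose that Assumption 1 holds and $0<\varepsilon<1/2$. For a suitable $\eta$, depending only on the class and $\varepsilon$, code (A) consists of at most $C(\ln1/\varepsilon)^k$ sums, and code (B) has at most*

$$\frac k2\log_2m+C(\ln1/\varepsilon)^{k+1}$$

*bits. With either code, the following hold for all $s,m\ge1$.*

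*(i) For every target $\theta^*\in\Theta$, with the convention $0/0=0$,*

$$E_{\theta^*}\sup_{\theta,\theta'\in\Theta}\frac{|(\tilde\ell-\ell)(\theta)-(\tilde\ell-\ell)(\theta')|^2}{n\,h^2(\theta,\theta')}\le\varepsilon.\tag{4}$$

*(ii) For every target and every prior,*

$$E_{\theta^*}\mathrm{KL}(\pi^*\|q)\le\varepsilon\Gamma,\qquad E_{\theta^*}\mathrm{KL}(m^*\|m_{\mathrm{CDCB}})\le\frac{\varepsilon\Gamma^2}{sm}.\tag{5}$$

*(iii) For every prior,*

$$E\,\mathrm{KL}(\pi^*\|q)\le\varepsilon,\qquad L(\mathrm{CDCB})-L^*\le\frac{\varepsilon}{sm}.\tag{6}$$

*Remarks.* (1) The prior in (iii) may depend on $n$ and may concentrate near singularities.

(2) Suppose that doubling the radius of a Hellinger ball about $\theta^*$ multiplies its prior mass by at most a constant. Then $\Gamma$ is bounded in $n$. This includes masses of order $\rho^{2\lambda}(\ln1/\rho)^{a-1}$ at radius $\rho$, the form that occurs in singular learning theory [14].

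(3) With code (A), reading and merging the data takes $O(d(m+s))$ parallel operations, counting each evaluation of a statistic as one. This is $O(d\sqrt n)$ for $s=m$, as for DCB2. The later steps use only $T$ and $n$. We do not bound their cost.

The proof rests on the following lemma.

**LEMMA 6.** *Let $\mathscr G$ be a family of bounded holomorphic functions on an open set $\Omega\subset\mathbf C^N$, and let $K\subset\Omega$ be compact. There are $g_1,\dots,g_a\in\mathscr G$ and a constant $C$ such that every uniform limit $G$ of linear combinations of members of $\mathscr G$ satisfies*

$$|G(z)|\le C\,\Big(\sup_\Omega|G|\Big)\sum_{j=1}^a|g_j(z)|\qquad(z\in K).$$

(Lemma 6 is proved in the Appendix.)

**PROPOSITION 7.** *Under Assumption 1, for all $F\in\mathscr F$ and $\theta,\theta'\in\Theta$, with $h=h(\theta,\theta')$,*

$$|F(\theta)-F(\theta')|\le C\|F\|\,h,\tag{7}$$

$$h^2\le\mathrm{KL}(p_\theta\|p_{\theta'})\le Ch^2,\tag{8}$$

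$$ch\le\|b(\theta)-b(\theta')\|\le\|b(\theta)-b(\theta')\|_+\le Ch\le C'|\theta-\theta'|.\tag{9}$$

*Proof of Proposition 7.* Apply Lemma 6 with $\Omega=V\times V$ and $K=\Theta\times\Theta$ to the functions $G_A(z)-G_A(z')$ obtained from (2). By (1), there are finitely many sets $A_j$ such that, for every $F\in\mathscr F$,

$$|F(\theta)-F(\theta')|\le C\|F\|\sum_j|G_{A_j}(\theta)-G_{A_j}(\theta')|.$$

If $M\le a$ on $A$, then all the densities lie in $[e^{-a},e^a]$ on $A$. Hence

$$|G_A(\theta)-G_A(\theta')|\le e^{2a}\int|p_\theta-p_{\theta'}|\,d\nu\le2e^{2a}h.$$

This proves (7).

For a Hilbert-valued function $\xi$ and densities $p,p'$, factoring $p-p'$ as a difference of squares gives

$$\|E_p\xi-E_{p'}\xi\|\le h(p,p')\Big(\sqrt{E_p\|\xi\|^2}+\sqrt{E_{p'}\|\xi\|^2}\Big).\tag{10}$$

Taking $\xi=\Phi$ shows that $\|b(\theta)-b(\theta')\|_+\le Ch$. We also have

$$(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\le\tfrac14(p_\theta+p_{\theta'})\,(f(D,\theta)-f(D,\theta'))^2 .\tag{10a}$$

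Cauchy's estimates give $|f(D,\theta)-f(D,\theta')|\le CM(D)|\theta-\theta'|$, so $h\le C|\theta-\theta'|$.

Finally, take $F=b(\theta)-b(\theta')$ in (7). This gives

$$\mathrm{KL}(p_\theta\|p_{\theta'})+\mathrm{KL}(p_{\theta'}\|p_\theta)=F(\theta)-F(\theta')\le C\|F\|h .$$

Each divergence is at least $h^2$, and $\|F\|\le Ch$. The remaining inequalities follow. ∎

*Proof of Theorem 5.* We take $\eta$ below a sufficiently small constant and fix it at the end.

*Step 1: the codes.* Let $e_i=\ell_i-\phi_i$. We claim that both codes satisfy

$$E_\theta\|e_i-m\beta(\theta)\|^2\le C\eta^2m,\qquad \|\beta(\theta)-\beta(\theta')\|\le C\eta\,h(\theta,\theta').\tag{11}$$

For code (A), $e_i$ is a sum of $m$ independent copies of $\xi=\Phi-\Pi\Phi$. By (3), $E_\theta\|\xi\|^2\le C\eta^2$. Independence gives the first bound, and (10) gives the second.

For code (B), compare $\tilde\theta$ with a net point within $m^{-1/2}$ of $\theta$. By (9),

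$$\|Z\|_+\le\|\ell_i-mb(\theta)\|_+/\sqrt m+C.$$

Centered i.i.d. Hilbert-valued vectors satisfy $E\|\sum_{j\le m}\xi_j\|^4\le3m^2E\|\xi_1\|^4$, so $E_\theta\|Z\|_+^4\le C$. When $\|Z\|_+\le1/\eta$, (3) gives $\|Z-v\|\le2\eta$. Otherwise $\|Z-v\|^2\le\eta^2\|Z\|_+^4$. Since $e_i=\sqrt m(Z-v)$, we obtain $E_\theta\|e_i\|^2\le C\eta^2m$, which implies the first bound.

For the second, apply (10) to $e_i$ and the two $m$-fold product densities. Their Hellinger distance is at most $\sqrt m\,h(\theta,\theta')$. Dividing by $m$ proves (11).

*Step 2: the likelihood.* Put $g=b-\beta$. By (9) and (11),

$$\|g(\theta)-g(\theta')\|\ge c\,h(\theta,\theta'),\qquad E_{\theta^*}\|T/n-g(\theta^*)\|^2\le C/n.$$

The definition of $\hat\theta$ gives $\|g(\hat\theta)-g(\theta^*)\|\le2\|T/n-g(\theta^*)\|$. Hence $E_{\theta^*}h^2(\hat\theta,\theta^*)\le C/n$. Now

$$\ell-\tilde\ell=\sum_{i=1}^s\big(e_i-m\beta(\theta^*)\big)+n\big(\beta(\theta^*)-\beta(\hat\theta)\big),$$

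so (11) yields $E_{\theta^*}\|\ell-\tilde\ell\|^2\le C\eta^2n$.

The function $\ell-\tilde\ell$ belongs to $\mathscr F$, so (7) applies to it. There is therefore a random variable $W\ge0$ such that, for all $\theta,\theta'$,

$$|(\tilde\ell-\ell)(\theta)-(\tilde\ell-\ell)(\theta')|\le W\sqrt n\,h(\theta,\theta'),\qquad E_{\theta^*}W^2\le C\eta^2.\tag{12}$$

*Step 3: the posterior.* Assume $\Gamma<\infty$. Apply (7) to $\ell-nb(\theta^*)$ and use (8). This gives

$$-Cu^2-W_0u\le\ell(\theta)-\ell(\theta^*)\le-u^2+W_0u,$$

where $W_0=C\|\ell-nb(\theta^*)\|/\sqrt n$ satisfies $E_{\theta^*}W_0^4\le C$. Define $\Lambda=\ln\int e^{u^2/2}\,d\pi^*\ge0$. Since $W_0u\le W_0^2+u^2/4$,

$$e^\Lambda\le\frac{e^{W_0^2}\int e^{-u^2/4}\,d\pi}{e^{-C-W_0}\,\pi\{u\le1\}},\qquad\text{and so}\qquad E_{\theta^*}\Lambda^2\le C\Gamma^2.\tag{13}$$

Let $\Delta(\theta)=(\tilde\ell-\ell)(\theta)-(\tilde\ell-\ell)(\theta^*)$. Then $q\propto e^\Delta\pi^*$. For $0<a\le1$, we have $|\Delta|\le Wu\le W^2/(2a)+au^2/2$, so Jensen's inequality gives

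$$\int|\Delta|\,d\pi^*\le\ln\int e^{|\Delta|}\,d\pi^*\le\frac{W^2}{2a}+a\Lambda.\tag{14}$$

Since $\mathrm{KL}(\pi^*\|q)=\ln\int e^\Delta d\pi^*-\int\Delta\,d\pi^*$, the choice $a=\eta$ yields

$$E_{\theta^*}\mathrm{KL}(\pi^*\|q)\le C\eta\Gamma.\tag{15}$$

We also need a moment bound under $q$. Use $\Delta\le W^2+u^2/4$ in the numerator of $\int e^{u^2/4}dq$, and (14) with $a=1$ in its normalizing constant. This gives $\ln\int e^{u^2/4}dq\le2W^2+2\Lambda$.

If $X\ge0$ and $\ln Ee^X\le A$, then $P(X>A+x)\le e^{-x}$, and so $(EX^2)^{1/2}\le A+\sqrt2$. Therefore $\bar\pi=(\pi^*+q)/2$ satisfies

$$\Big(\int u^4\,d\bar\pi\Big)^{1/2}\le C(1+W^2+\Lambda).\tag{16}$$

*Step 4: the prediction.* Write $\tilde m=m_{\mathrm{CDCB}}$ and $\bar m=(m^*+\tilde m)/2$. Let $\sigma=|\pi^*-q|$, and let $\tau\le2$ be its total mass. At each point $D$,

$$m^*-\tilde m=\int(p_\theta-\bar m)\,(\pi^*-q)(d\theta).$$

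Since $\sigma\le2\bar\pi$, we have $\int(\sqrt{p_\theta}+\sqrt{\bar m})^2\,\sigma(d\theta)\le8\bar m$. Also $(\sqrt{m^*}+\sqrt{\tilde m})^2\ge2\bar m$. The Cauchy–Schwarz inequality, followed by the reverse triangle inequality in $L^2(\bar\pi)$, gives

$$(\sqrt{m^*}-\sqrt{\tilde m})^2\le4\int(\sqrt{p_\theta}-\sqrt{\bar m})^2\,\sigma(d\theta)\le4\iint(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\,\bar\pi(d\theta')\,\sigma(d\theta).$$

For positive $x,y$,

$$x\ln(x/y)-x+y\le C(1+|\ln(x/y)|)(\sqrt x-\sqrt y)^2,$$

and here $|\ln(m^*/\tilde m)|\le2M$. Moreover, (7) with $F=\Phi(D)$ gives $|f(D,\theta)-f(D,\theta')|\le CM(D)h(\theta,\theta')$. By (10a) and the moment assumption,

$$\int(1+M)(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\,d\nu\le Ch^2(\theta,\theta')\le\frac{C}{n}\big(u^2(\theta)+u^2(\theta')\big).$$

Combining these inequalities with (16), we obtain

$$n\,\mathrm{KL}(m^*\|\tilde m)\le C\sqrt\tau\Big(\int u^4\,d\bar\pi\Big)^{1/2}\le C\sqrt\tau\,(1+W^2+\Lambda).$$

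Pinsker's inequality and (15) give $E_{\theta^*}\tau\le C\sqrt{\eta\Gamma}$. Use $\tau\le2$ for the term containing $W^2$, and Cauchy–Schwarz with (13) for the others. Then

$$n\,E_{\theta^*}\mathrm{KL}(m^*\|\tilde m)\le C\eta^2+C(\eta\Gamma)^{1/4}\Gamma\le C\eta^{1/4}\Gamma^2.\tag{17}$$

*Step 5: averaging over the prior.* Let $\Pi_0$ be the projection in (3) for one fixed, sufficiently small value of $\eta$, and let $d_0$ be its rank. By (3) and (9),

$$c\,h(\theta,\theta')\le\|\Pi_0b(\theta)-\Pi_0b(\theta')\|\le C\,h(\theta,\theta').$$

Consequently, for each integer $j\ge1$, a closed Hellinger ball $B(\theta,j\rho)$ can be partitioned into at most $(Cj)^{d_0}$ Borel sets of diameter at most $\rho$. The integral of $1/\pi(B(\cdot,\rho))$ against $\pi$ over any one of these sets is at most $1$. By Fubini's theorem,

$$\int\frac{\pi(B(\theta^*,j\rho))}{\pi(B(\theta^*,\rho))}\,\pi(d\theta^*)=\int\pi(d\theta)\int_{B(\theta,j\rho)}\frac{\pi(d\theta^*)}{\pi(B(\theta^*,\rho))}\le(Cj)^{d_0}.$$

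Taking $\rho=n^{-1/2}$ gives

$$Ee^{\Gamma-2}\le\sum_{j\ge1}e^{-(j-1)^2/4}(Cj)^{d_0}\le C.$$

Thus $E\Gamma^2\le C$ for every $\pi$ and $n$.

Choose $\eta=c\varepsilon^4$ with $c$ small. Then (12), (15), and (17) prove (4)–(6). The message sizes follow from (3) and the sizes of the two nets. ∎

*Remark.* Code (A) does not rely on infinite precision. Round the coordinates of each $\Pi\Phi(D)$, in an orthonormal basis of $\mathscr E$, to multiples of $\eta/\sqrt d$. The error per example still has second moment at most $C\eta^2$, so the proof is unchanged.

We next show that both terms in the length of code (B) are needed.

**THEOREM 8.** *Let each agent send at most $B$ bits. The encoders may differ and may be independently randomized, but they do not depend on the prior. Suppose that, for every prior, some p-learner has posterior divergence at most $\varepsilon$. For each $k$:*

*(i) There is a class satisfying Assumption 1 for which $B\ge\frac k2\log_2m-C$ whenever $s=1$ and $\varepsilon\le1$.*

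*(ii) There are a class satisfying Assumption 1 and constants $c,\varepsilon_0>0$ for which $B\ge c(\ln1/\varepsilon)^{k+1}$ whenever $m=1$, $s\ge1$, and $\varepsilon\le\varepsilon_0$.*

We use a lemma on two-point priors, which is also needed in Section 3.

**LEMMA 9.** *Let the prior be uniform on two densities $p,p'$ at Hellinger distance $h$, where $(s-1)h^2\le1$. Let each of $s$ agents independently encode one example as a message $Y_i$, and let $h_i$ be the Hellinger distance between the two laws of $Y_i$. Let $\tau$ be the expected $L^1$ distance between the posteriors given the examples and given the messages. Then*

$$\sum_{i=1}^s(h^2-h_i^2)\le4\sqrt{2\tau}.\tag{18}$$

*For any two densities and any encoder, with $\bar p=(p+p')/2$ and $v=(p'-p)/(p'+p)$,*

$$h^2-h_i^2\ge E_{\bar p}\big(v-E_{\bar p}[v\mid Y_i]\big)^2.\tag{19}$$

(Lemma 9 is proved in the Appendix.)

*Proof of Theorem 8.* The posterior given the messages $Y$ minimizes the posterior divergence. The minimum equals $I(\theta^*;D^{sm})-I(\theta^*;Y)$.

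(i) Take the class $N(\theta,I_k)$ with the uniform prior on $[0,1]^k$. The error of the sample mean has differential entropy $\frac k2\ln(2\pi e/m)$. Therefore

$$B\ln2\ge I(\theta^*;Y)\ge\frac k2\ln\frac{m}{2\pi e}-\varepsilon.$$

(ii) An example is a family $x=(x_\alpha)$ indexed by $\alpha\in\{1,2,\dots\}^k$. Under $\nu$ its coordinates are independent and uniform on $[-1,1]$. On $\Theta=[0,2\pi+1]^k$, put

$$g_x(\theta)=\sum_\alpha4^{-|\alpha|}x_\alpha\cos(\alpha\cdot\theta),\qquad p(x\mid\theta)=\frac{e^{g_x(\theta)}}{E_\nu e^{g_x(\theta)}}.$$

We have $|g_x|\le1/3$ on $\Theta$ and $|g_x|\le1/2$ on a complex neighborhood. Hence Assumption 1 holds, and all the densities exceed $1/2$.

Let $t\ge1$ be an integer and $\delta=1/(t\sqrt s)$. For $\theta\in[0,2\pi]^k$, obtain $\theta'$ by adding $\delta$ to the first coordinate. The function $\lambda_\theta=\ln(p_{\theta'}/p_\theta)$ satisfies $|\lambda_\theta|\le\delta$. Thus $v=\tanh(\lambda_\theta/2)$ has $|v|\le\delta/2$, and $h^2\le2E_{\bar p}v^2\le1/s$.

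Apply Lemma 9, where $\tau\le\sqrt{2\varepsilon}$ by Pinsker's inequality. Since $\bar p\ge1/2$ and $2\operatorname{artanh}$ is 3-Lipschitz on $[-1/2,1/2]$,

$$\sum_iE_\nu\operatorname{Var}_\nu(\lambda_\theta\mid Y_i)\le C\varepsilon^{1/4}.\tag{20}$$

The function $\lambda_\theta$ is affine in $x$. The coefficient of $x_\alpha$ is

$$-2\cdot4^{-|\alpha|}\sin(\alpha_1\delta/2)\,\sin(\alpha\cdot\theta+\alpha_1\delta/2).$$

These coefficients are orthogonal as functions of $\theta\in[0,2\pi]^k$. For $\alpha\in\{1,\dots,t\}^k$, their mean squares are at least $c\delta^216^{-kt}$. Averaging (20) over $\theta$ shows that some agent $i$ satisfies

$$\sum_{\alpha\in\{1,\dots,t\}^k}E_\nu\operatorname{Var}_\nu(x_\alpha\mid Y_i)\le Ct^216^{kt}\varepsilon^{1/4}.$$

Take $t=\lfloor c\ln(1/\varepsilon)\rfloor$ with $c$ small. For small $\varepsilon$, the right side is at most $\varepsilon^{1/8}$. Independence of the coordinates under $\nu$ and the Gaussian bound on differential entropy now give

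$$B\ln2\ge\sum_{\alpha\in\{1,\dots,t\}^k}I(x_\alpha;Y_i)\ge t^k\Big(\ln2-\tfrac12\ln(2\pi e\,\varepsilon^{1/8})\Big).$$

This proves (ii). ∎

## 3. ARBITRARY CLASSES

### 3.1. Model and Algorithm

Now let $\mathscr C$ be any measurably parametrized class of densities with respect to $\nu$. Given a finite measurable partition $Q$ of $\mathscr D$, each agent sends its cell counts. The p-learner adds them to obtain totals $n_A$ and uses

$$q(d\theta)\propto\pi(d\theta)\prod_{A\in Q}p_\theta(A)^{n_A},$$

where $p(A)=\int_Ap\,d\nu$. This is the posterior given the cell labels of all examples. Every additive statistic whose summands take finitely many values is a function of such a histogram.

**DEFINITION 10.** Let $h_Q^2(p,p')=\sum_{A\in Q}(\sqrt{p(A)}-\sqrt{p'(A)})^2$, and put

$$\tau(Q)=\sup_{n\ge1}\sup_\pi E\|\pi^*-q\|_1,\qquad \gamma(Q)=\sup_{\substack{p,p'\in\mathscr C\\ h(p,p')>0}}\Big(1-\frac{h_Q^2(p,p')}{h^2(p,p')}\Big).$$

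The class is *summarizable* if $\inf_Q\tau(Q)=0$.

### 3.2. Analysis

The quantity $\tau(Q)$ involves all sample sizes and all priors. The quantity $\gamma(Q)$ involves one example and two densities at a time.

**THEOREM 11.** *A class is summarizable if and only if $\inf_Q\gamma(Q)=0$.*

*Proof of Theorem 11.* Given two densities at distance $h>0$, apply (18) with $s=\max(1,\lfloor h^{-2}\rfloor)$. Since $sh^2\ge1/2$, we get $\gamma(Q)\le8\sqrt{2\tau(Q)}$. This proves necessity.

For sufficiency, fix $Q_0$ with $\gamma(Q_0)\le3/4$, and let $a$ be its number of cells. Then $h_{Q_0}\le h\le2h_{Q_0}$ on $\mathscr C$. Given $0<\delta<1$, put

$$R=11\sqrt a/\delta,\qquad K=(1+4R/\delta)^a.$$

A volume comparison in $\mathbf R^a$ shows that every ball of radius $R/\sqrt n$ in $\mathscr C$ contains a $\delta/\sqrt n$-net of at most $K$ points.

The empirical cell frequencies of $j$ examples have expected squared Hellinger error at most $a/j$. Choose $\hat p\in\mathscr C$ nearest to them in $h_{Q_0}$, up to an additive $j^{-1/2}$. Its expected distance $h$ from the target $p$ is at most $6\sqrt{a/j}$.

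Split the sample into two halves, each of size at least $n/3$ if $n\ge2$. By Markov's inequality, the labels of either half determine a ball of radius $R/\sqrt n$ that contains $p$ with probability at least $1-\delta$. For $n=1$, any such ball is the whole class.

Refinement cannot increase $\gamma$. We may therefore choose a refinement $Q$ of $Q_0$ with $\gamma(Q)\le\delta^2/(4R^2K)$. We now regenerate the sample from its $Q$-labels.

Let $\mathscr N$ be the net of the ball determined by the second half. For each cell $A$, choose $p_A\in\mathscr N$ giving $A$ the largest mass. Replace each example of the first half that lies in $A$ by an independent draw from $p_A(\cdot\mid A)$. If that largest mass is zero, use any fixed density on $A$. Cells of $\nu$-measure zero can be ignored.

Let $p^\sharp$ be the density obtained when an example from $p$ is replaced in this way. For any two densities,

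$$h^2(p',p'')-h_Q^2(p',p'')=\sum_A\sqrt{p'(A)p''(A)}\;h^2\big(p'(\cdot\mid A),p''(\cdot\mid A)\big).$$

If $p'\in\mathscr N$, then $p'(A)\le\sqrt{p'(A)p_A(A)}$. Hence

$$h^2(p',p'^\sharp)=\sum_Ap'(A)\,h^2\big(p'(\cdot\mid A),p_A(\cdot\mid A)\big)\le\sum_{p''\in\mathscr N}\gamma(Q)\,h^2(p',p'')\le\frac{\delta^2}{n}.$$

The map $p\mapsto p^\sharp$ contracts Hellinger distance. Every $p$ in the ball therefore has $h(p,p^\sharp)\le3\delta/\sqrt n$.

The two halves are independent. It follows that regenerating the first half changes the law of the whole sample by at most $3\delta+\delta=4\delta$ in total variation. The same holds for the second half. Performing both operations changes the law by at most $8\delta$, for every target. The labels are preserved, and the final sample is generated from them alone.

For the regenerated sample, the posterior is therefore exactly $q$. The joint laws of target and sample differ by at most $8\delta$, and so do the marginal laws of the sample. The triangle inequality gives $\frac12E\|\pi^*-q\|_1\le16\delta$. Since $Q$ does not depend on $n$ or $\pi$, we have $\tau(Q)\le32\delta$. ∎

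*Remark.* The proof also bounds the Le Cam deficiency of the histogram by $8\delta$ for every $n$. Thus the conclusion extends to all decision problems with bounded loss.

The criterion has a geometric form.

**THEOREM 12.** *Suppose that every $p\in\mathscr C$ satisfies $p\ge\underline p$ for a fixed positive function $\underline p$. If*

$$\Sigma=\Big\{\frac{p-p'}{\underline p\;h(p,p')}:\ p,p'\in\mathscr C,\ h(p,p')>0\Big\}$$

*is a relatively compact subset of $L^2(\underline p\,d\nu)$, then $\mathscr C$ is summarizable. If $\underline p$ is constant and the densities are uniformly bounded, the converse also holds.*

**COROLLARY 13.** *Let $\Theta\subset\mathbf R^k$ be compact. Suppose that $p(D\mid\theta)\ge\underline p(D)>0$, and that $p(D\mid\cdot)$ extends holomorphically to a fixed neighborhood of $\Theta$, measurably in $D$, with modulus at most $H(D)$. If $\int H^2/\underline p\,d\nu<\infty$, then the class is summarizable.*

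*Proof of Theorem 12.* In the first part, norms and conditional expectations refer to the finite measure $\underline p\,d\nu$, and a bar denotes averaging over the cells of $Q$. Put

$$x=p/\underline p,\qquad y=p'/\underline p,\qquad \xi=(x-y)/h(p,p').$$

The possible functions $x$ form a relatively compact subset of $L^1$, since they lie in a translate of $\{0\}\cup[0,\sqrt2]\Sigma$. By approximating finite nets with simple functions, we obtain a sequence of partitions along which $\|\xi-\bar\xi\|_2$ and $\|x-\bar x\|_1$ tend to zero uniformly.

The function $w(x,y)=1/(\sqrt x+\sqrt y)$ is bounded by $1$ and is 1-Lipschitz in each variable on $[1,\infty)^2$. We have $\|\xi\,w(x,y)\|_2=1$ and $\|\bar\xi\,w(\bar x,\bar y)\|_2=h_Q/h$. Therefore

$$1-h_Q/h\le\|\xi-\bar\xi\|_2+\big\|\xi\min(1,|x-\bar x|+|y-\bar y|)\big\|_2.$$

Compactness makes the functions $\xi^2$ uniformly integrable, so the right side tends to zero uniformly. Theorem 11 applies.

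For the converse, $\nu$ is finite, and the $L^2$ norms for all the densities are uniformly equivalent. By (19), $v=(p'-p)/(p'+p)$ is within $C\sqrt{\gamma(Q)}\,h$ of a $Q$-measurable function $\bar v$ with $\|\bar v\|_2\le Ch$. By Theorem 11, $\gamma(Q)$ can be made arbitrarily small.

First fix $p$. The functions $v$ then form a totally bounded set. Since $p'=p(1+v)/(1-v)$ and $|v|$ is bounded away from $1$, the class $\mathscr C$ is totally bounded in $L^2$.

For a general pair, $(p'-p)/h$ is within $C\sqrt{\gamma(Q)}$ of $(p+p')\bar v/h$. For fixed $Q$, the factor $\bar v/h$ lies in a bounded subset of a finite-dimensional space of step functions. These products therefore form a totally bounded set. Hence $\Sigma$ is totally bounded. ∎

*Proof of Corollary 13.* Repeat the construction of $\mathscr F$ with $\Phi(D)=p(D\mid\cdot)$ and $G_A=\int_A\Phi\,d\nu$ for all measurable $A$. These integrals exist because $\int H\,d\nu<\infty$ by Cauchy–Schwarz. Since

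$$|G_A(\theta)-G_A(\theta')|=|p_\theta(A)-p_{\theta'}(A)|\le h(\theta,\theta'),$$

Lemma 6 again gives (7).

By the Riesz representation theorem, every member of $\Sigma$ has the form $\langle\Phi(\cdot),w\rangle_+/\underline p$ with $\|w\|_+\le C$. The operator $w\mapsto\langle\Phi(\cdot),w\rangle_+/\underline p$ from $\mathscr F$ to $L^2(\underline p\,d\nu)$ has squared Hilbert–Schmidt norm at most $C\int H^2/\underline p\,d\nu$. It is therefore compact, and Theorem 12 applies. ∎

**EXAMPLE 14.** Consider mixtures of a fixed number, at least two, of univariate normal densities. The weights are arbitrary, the means lie in a compact interval, and the variances lie in $[v_1,v_2]$ with $v_1>0$. *This class is summarizable if and only if $v_2<2v_1$.*

For every small $a>0$, a sufficiently small complex neighborhood allows

$$H(x)=Ce^{-(1-a)x^2/(2v_2)},\qquad \underline p(x)=ce^{-(1+a)x^2/(2v_1)}.$$

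If $v_2<2v_1$, then $H^2/\underline p$ is integrable for small $a$, and Corollary 13 applies.

If $v_2\ge2v_1$, take normal densities $p,p'$ with the same mean and with variances $v_1,v_2$. Then $\int(p'-p)^2/p=\infty$. For $p_t=(1-t)p+tp'$, Fatou's lemma gives $h^2(p_t,p)/t^2\to\infty$ as $t\to0$. But $h_Q^2(p_t,p)=O(t^2)$ for each finite $Q$. Hence $\gamma(Q)=1$ for every $Q$.

**EXAMPLE 15.** *Infinite differentiability is not enough.* Let $r_j$ be the Rademacher functions on $[0,1]$. Let $\chi$ be a nonzero smooth function with values in $[0,1]$ and support in $(1/2,1)$. Put

$$p(x\mid\theta)=1+\sum_{j\ge1}2^{-j^2}\chi(2^j\theta)\,r_j(x),\qquad\theta\in[0,1].$$

The densities lie in $[1/2,3/2]$, and their $\theta$-derivatives of each order are bounded. However, $\Sigma$ contains an orthogonal sequence with norms bounded below. By Theorem 12, the class is not summarizable.

**EXAMPLE 16.** *The activation function matters.* Let $x$ be uniform on $[0,1]$, and let a binary label have log-odds

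$$x_+-2(x-t)_++(x-2t)_+,\qquad 0\le t\le1/2.$$

As $t\to0$, the normalized differences from the density at $t=0$ have shrinking supports and norms bounded below. They have no convergent subsequence, so this network of three rectified linear units is not summarizable. In contrast, the logistic networks of Example 2 are summarizable by Corollary 13.

## 4. EXTENSION TO THE HIERARCHICAL MODEL

In the hierarchical model of [15], agent $i$ has its own parameter $\theta_i$, drawn from $\pi(\theta\mid\mu)$. The system outputs $(\theta_1,\dots,\theta_s,\mu)$, and its loss concerns the joint prediction of one new example for every agent.

**COROLLARY 17.** *Let $\mu$ range over a compact subset of $\mathbf R^k$. Suppose that $\ln\pi(\theta\mid\mu)$ extends holomorphically in $\mu$ to a fixed neighborhood, where it is bounded uniformly in $\theta$. Fix any likelihood $p(D\mid\theta)$ and any $m$. Then $O((\ln1/\varepsilon)^{k+1})$ bits from each agent, followed by one broadcast of $\mu$, give an additional loss of at most $\varepsilon$ for every $s$ and every prior on $\mu$. The implied constant may depend on the model and on $m$.*

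*Proof of Corollary 17.* Treat $D_i^m$ as one example from its marginal density $p(D^m\mid\mu)$. For a fixed $\mu_0$, the ratio $p(D^m\mid\mu)/p(D^m\mid\mu_0)$ is an average of the functions $\pi(\theta\mid\mu)/\pi(\theta\mid\mu_0)$. On a sufficiently small complex neighborhood, these functions are bounded and have real parts bounded below by a positive constant. The logarithm of the average therefore satisfies Assumption 1.

Use code (B) to draw $\mu$, and broadcast it. Each agent then draws $\theta_i$ from its exact conditional posterior. By the chain rule, the divergence for the whole output equals that for $\mu$, whose expectation is at most $\varepsilon$. Passing to predictive densities cannot increase it. ∎

## 5. CONCLUDING REMARKS

Exact sufficiency in fixed dimension is essentially confined to exponential families. Sufficiency within a fixed tolerance, uniformly in the sample size and the prior, holds for every class satisfying Assumption 1, including singular ones. Three questions remain.

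(1) *Effective constants.* The constant in (7) comes from a category argument. How does it depend on the width and depth of a network?

(2) *Unknown input distributions and misspecification.* The correction $n\beta(\hat\theta)$ is computed from the class, so our analysis requires the target to belong to it. What is achievable without this requirement?

(3) *Feedback.* Section 3 concerns partitions fixed in advance. Which further classes admit short messages when the p-learner can revise the partition?

## APPENDIX

*Proof of Lemma 6.* Fix $z\in K$. The local ring of holomorphic germs at $z$ is Noetherian [3]. Hence the ideal $I$ generated by the germs of $\mathscr G$ is generated by finitely many members $g_1,\dots,g_a$ of $\mathscr G$.

Let $X$ be the space of bounded holomorphic functions on $\Omega$ whose germs at $z$ lie in $I$, with the supremum norm. By Krull's intersection theorem, $I=\bigcap_j(I+\mathfrak m^j)$, where $\mathfrak m$ is the maximal ideal. Membership in $I+\mathfrak m^j$ is a linear condition on finitely many Taylor coefficients, so it is preserved by uniform limits. Thus $X$ is a Banach space, and it contains every $G$ in the statement.

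Define

$$X_j=\Big\{G\in X:\ |G(w)|\le j\sum_{i=1}^a|g_i(w)|\ \text{ for all }w\in\Omega\text{ with }|w-z|<1/j\Big\}.$$

These sets are closed, convex, and symmetric. They cover $X$, because near $z$ each $G\in X$ is a combination of the $g_i$ with holomorphic coefficients. By Baire's theorem, some $X_j$ has an interior point, and hence contains a ball about zero. This proves the inequality on a neighborhood of $z$, with a constant independent of $G$. Finitely many such neighborhoods cover $K$. ∎

*Proof of Lemma 9.* Put $a=1-h^2/2$ and $a_i=1-h_i^2/2\ge a$. The Hellinger affinities of the examples and of the messages are $a^s$ and $\prod_ia_i$.

Let $w$ and $w'$ be the posterior probabilities of $p$ given the examples and given the messages. The same affinities equal $2E\sqrt{w(1-w)}$ and $2E\sqrt{w'(1-w')}$. Since $\tau=2E|w-w'|$,

$$a^{s-1}\sum_i(a_i-a)\le\prod_ia_i-a^s\le2E\sqrt{|w-w'|}\le\sqrt{2\tau}.$$

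Also $a^{s-1}\ge1-(s-1)h^2/2\ge1/2$. This proves (18).

For (19), put $\bar v=E_{\bar p}[v\mid Y_i]$. Then $a=E_{\bar p}\sqrt{1-v^2}$ and $a_i=E_{\bar p}\sqrt{1-\bar v^2}$. The function $\sqrt{1-v^2}+v^2/2$ is concave on $[-1,1]$, so Jensen's inequality gives

$$a_i-a\ge\tfrac12E_{\bar p}(v^2-\bar v^2)=\tfrac12E_{\bar p}(v-\bar v)^2.$$

This is (19). ∎

## REFERENCES

1. Françoise, J.-P., and Yomdin, Y. (1997), Bernstein inequalities and applications to analytic geometry and differential equations, *J. Funct. Anal.* **146**, 185–205.
2. Gassiat, E., and van Handel, R. (2014), The local geometry of finite mixtures, *Trans. Amer. Math. Soc.* **366**, 1047–1072.
3. Gunning, R. C., and Rossi, H. (1965), "Analytic Functions of Several Complex Variables," Chap. II, Prentice–Hall.
4. Halmos, P. R., and Savage, L. J. (1949), Application of the Radon–Nikodym theorem to the theory of sufficient statistics, *Ann. Math. Statist.* **20**, 225–241.
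5. Hayashi, M., and Tan, V. Y. F. (2018), Minimum rates of approximate sufficient statistics, *IEEE Trans. Inform. Theory* **64**, 875–888.
6. Huggins, J. H., Adams, R. P., and Broderick, T. (2017), PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference, *in* "Advances in Neural Information Processing Systems 30."
7. Kearns, M., and Seung, H. S. (1995), Learning from a population of hypotheses, *Mach. Learning* **18**, 255–276.
8. Kolmogorov, A. N., and Tikhomirov, V. M. (1959), ε-entropy and ε-capacity of sets in function spaces, *Uspekhi Mat. Nauk* **14**, No. 2, 3–86.
9. Koopman, B. O. (1936), On distributions admitting a sufficient statistic, *Trans. Amer. Math. Soc.* **39**, 399–409.
10. Le Cam, L. (1974), On the information contained in additional observations, *Ann. Statist.* **2**, 630–649.
11. Le Cam, L. (1986), "Asymptotic Methods in Statistical Decision Theory," Springer-Verlag.
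12. Müller, D. W. (1979), Asymptotically multinomial experiments and the extension of a theorem of Wald, *Z. Wahrsch. Verw. Gebiete* **50**, 179–204.
13. Pitman, E. J. G. (1936), Sufficient statistics and intrinsic accuracy, *Proc. Cambridge Philos. Soc.* **32**, 567–579.
14. Watanabe, S. (2009), "Algebraic Geometry and Statistical Learning Theory," Cambridge Univ. Press.
15. Yamanishi, K. (1999), Distributed cooperative Bayesian learning strategies, *Inform. and Comput.* **150**, 22–56.
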